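# Exact fast learning rates of norm-controlled deep networks: Depth saturation for weight decay and a depth hierarchy for the path norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a deep ReLU network of unrestricted width can learn when only the norm of its weights is controlled. Sharp rates were known for two layers, while the general width-free bounds for deeper networks stop at $n^{-1/2}$. For every input dimension $d\ge3$ and depth $L$, we find the metric entropy, up to logarithmic factors, of networks with bounded path norm and of networks with bounded Euclidean norm, the norm controlled by weight decay. Each class has the entropy of a Hölder ball of explicit smoothness. For the path norm, this smoothness is given by
$$s_2=\frac{d+3}{2},\qquad s_{L+1}=\frac d2+2-\frac d{s_L},$$
so every new layer strictly enlarges the class. For weight decay, it equals $s_3$ at every depth $L\ge3$. The minimax excess risk under weight decay is therefore $n^{-\frac12-\frac{3}{d^2+3d+6}}$, up to logarithmic factors, at all these depths. Globally optimal training attains this rate with no dependence on the width.

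## 1 Introduction

Deep networks are usually trained with more parameters than observations, and their complexity is controlled through the size of the weights. The sharp statistical theory of deep learning, on the other hand, mostly counts parameters [Schmidt-Hieber 2020; Suzuki 2019; Nagler and Langer 2026]. Suzuki [2020] addressed this mismatch by proving excess risk bounds for globally optimal training that hold for narrow and wide networks alike and can be faster than $n^{-1/2}$. Those bounds use a kernel regularizer, under which the weights are a smooth function of their initial values. It is natural to ask what the true rate is for an ordinary norm of the weights.

For two layers, the answer is known. The unit ball has metric entropy $\varepsilon^{-2d/(d+3)}$ [Siegel and Xu 2024], and the corresponding approximation rate holds uniformly [Matoušek 1996; Bach 2017; Siegel 2023]. Up to logarithms, the minimax excess risk is $n^{-(d+3)/(2d+3)}$, whereas linear estimators such as kernel methods cannot beat $n^{-3/(d+3)}$ [Parhi and Nowak 2023]. These proofs use that a neuron ranges over a finite dimensional family. From the second hidden layer on, this is no longer true.

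Deep norm-bounded classes have been studied since Bartlett [1998]. Neyshabur et al. [2015], Golowich et al. [2018] and Barron and Klusowski [2018] gave width-free capacity bounds. E and Wojtowytsch [2020], Chen [2024] and Nakhleh and Nowak [2026] developed the associated function spaces. In general dimension, these bounds correspond to entropy $\varepsilon^{-2}$ and excess risk $n^{-1/2}$. To our knowledge, the correct exponent was not known for any $L\ge3$ and $d\ge3$, and separation of depths in norm was known only between two and three layers [Ongie et al. 2020; Parkinson et al. 2024].

Approximation theory has a similar gap. For $\alpha$-Hölder functions and deep networks of norm $K$, Jiao et al. [2023] proved the upper bound $K^{-\alpha/(d+1)}$ and the lower bound $K^{-2\alpha/(d-2\alpha)}$. Yang and Zhou [2023] obtained $K^{-2\alpha/(d+3-2\alpha)}$ with two layers. See Huang et al. [2026] for compositional targets.

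**Our contribution:** We find the exact exponents for all $d\ge3$ and all depths.

- **(capacity)** Under the path norm, the entropy exponent increases strictly with the depth and tends to $\min\{2,d/2\}$. Under weight decay, it increases once, from two layers to three, and then stays constant.
- **(approximation)** We obtain the optimal rate for approximating Hölder functions under either norm constraint. For the path norm, we separate depth $L+1$ from depth $L$ polynomially, for every $L$ and regardless of width.
- **(generalization)** We prove a width-free excess risk bound and a matching minimax lower bound. The bound applies to global minimizers and to the invariant measure of Langevin dynamics at low temperature.

## 2 Problem setting and model: Norm-controlled networks of arbitrary width

Let $\mathcal X=[0,1]^d$. We observe $n\ge 3$ independent pairs with
$$y_i=f^*(x_i)+\xi_i,\qquad x_i\sim P_X,\quad \xi_i\sim N(0,1).$$
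Here $P_X$ is any distribution on $\mathcal X$, the noise is independent of the input, and $|f^*|\le B$. The empirical risk is $\widehat{\mathcal L}(f)=\frac1n\sum_i(y_i-f(x_i))^2$ and the excess risk is $\mathcal E(f)=\|f-f^*\|^2_{L_2(P_X)}$. We write $\bar f$ for $f$ clipped to $[-B,B]$.

Distances and closures refer to the sup-norm on $\mathcal X$ unless stated otherwise. The logarithm of the $\varepsilon$-covering number of $\mathcal F$ is $H(\mathcal F,\varepsilon)$ in this norm, and $H_2(\mathcal F,\varepsilon)$ in $L_2(\mathcal X)$ with Lebesgue measure. Positive constants $c,C$ depend only on $d$ and $L$, and on $B$ and $\alpha$ where these occur. They may change from line to line.

A network of depth $L$ has $L-1$ hidden layers of arbitrary finite widths:
$$z_1=W_1x+b_1,\qquad z_{l+1}=W_{l+1}(z_l)_++b_{l+1},\qquad f_\theta(x)=z_L\in\mathbb R .$$

### 2.1 Introductory setting: two layer networks

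Let $\mathcal V_1=\{x\mapsto w^\top x+b:\ |w|^2+b^2\le1\}$. After rescaling, a two layer network has the form
$$f=\int a(g)\,g_+\,\mathrm d\mu(g),\tag{1}$$
where $\mu$ is a finitely supported probability measure on $\mathcal V_1$. The constraints $\int|a|\,\mathrm d\mu\le1$ and $\int a^2\,\mathrm d\mu\le1$ define the same class, because $\mu$ can be adapted to $f$. In a deep network, many neurons read the same layer, and the two constraints differ.

**Bounded path norm.** The path norm of $\theta$ is the sum of the absolute products of weights along all paths from an input or a bias to the output. Up to a constant, its unit ball is the class $\mathcal V_L$ defined by
$$\mathcal V_{l+1}=\Big\{\sum_j a_j(g_j)_+:\ g_j\in\mathcal V_l,\ \sum_j|a_j|\le1\Big\}.$$
A bound on the $\ell_1$-norm of every row of every layer gives the same class up to a constant.

**Weight decay.** Put $|\theta|^2=\sum_l(\|W_l\|_F^2+|b_l|^2)$ and
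$$\mathcal W_L=\{f_\theta:\ \text{depth } L,\ \text{any widths},\ |\theta|\le1\}.$$
We describe this class through the Hilbert ladders of Chen [2024]. The *ball of level 1* is $\mathcal V_1$. Given a finitely supported probability measure $\mu$ on a single ball of level $l$, the functions (1) with $\int a^2\,\mathrm d\mu\le1$ form a *ball of level $l+1$*. Let $\mathcal U_l$ be the union of all balls of level $l$.

Define
$$s_2=\frac{d+3}2,\qquad s_{l+1}=\frac d2+2-\frac d{s_l}.\tag{2}$$
Throughout, $(\mathcal F,\kappa,s)$ denotes either row of the following table.

| | class $\mathcal F$ | size $\kappa(\theta)$ | smoothness $s$ |
|---|---|---|---|
| path norm | $\mathcal V_L$ | $\max\{1,\text{path norm of }\theta\}$ | $s_L$ |
| weight decay | $\mathcal W_L$ | $\max\{1,\lvert\theta\rvert\}^L$ | $s_{\min\{L,3\}}$ |

**Lemma 1.**

1. Every $g\in\mathcal V_l$ is 1-Lipschitz on $\mathbb R^d$, is bounded by $\sqrt{d+1}$ on $\mathcal X$, and is a difference of two convex 1-Lipschitz functions.
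2. We have $\mathcal U_l\subset\mathcal V_l$, $\ \mathcal U_l\subset2\,\mathcal U_{l+1}$, $\ \mathcal V_l\subset2\mathcal V_{l+1}$, and $L^{-L/2}\mathcal U_L\subset\mathcal W_L\subset2^{L/2}\mathcal U_L$.
3. We have $f_\theta\in\kappa(\theta)\mathcal F$. Conversely, for $K\ge1$, every $f\in K\mathcal F$ equals some $f_\theta$ with $\kappa(\theta)\le CK$.

Appendix A verifies these elementary facts.

## 3 Metric entropy bound of deep networks

From now on, $d\ge3$ and $L\ge2$.

**Theorem 1.** For all sufficiently small $\varepsilon>0$,
$$c\,\varepsilon^{-d/s}\log^{-C}(1/\varepsilon)\ \le\ H_2(\mathcal F,\varepsilon)\ \le\ H(\mathcal F,\varepsilon)\ \le\ C\,\varepsilon^{-d/s}\log^{C}(1/\varepsilon).$$
In particular, for weight decay at every depth $L\ge3$, this holds with $s=s_3=\frac d2+\frac6{d+3}$.

The upper bound is proved in Appendix B and the lower bound in Appendix C.

The map in (2) is increasing, and $s_l-s_{l+1}=(s_l-2)(s_l-d/2)/s_l$. Hence $s_l$ decreases strictly to $\max\{2,d/2\}$. Explicitly,
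$$\frac{s_L-d/2}{s_L-2}=\frac3{d-1}\Big(\frac4d\Big)^{L-2}\quad(d\ne4),\qquad s_L=2+\frac6{3L-2}\quad(d=4).$$
Thus the classical entropy exponent 2 is not attained at any fixed depth. For $d\ge4$ it is the large depth limit under the path norm, but not under weight decay.

The upper bound starts from Maurey's sampling method [Pisier 1981; Barron 1993], applied at many scales as in Carl et al. [1999]. On its own, this gives only the exponent 2. For two layers, Makovoz [1996] and Siegel and Xu [2024] reduce the sampling variance by approximation in the finite dimensional space of neurons. We reduce it in the input space instead. The convex parts of all neurons in a layer average to one convex function, and a partition adapted to that function makes the average neuron almost affine near every input.

Saturation comes from sharing. Under weight decay, all neurons of a layer lie in one ball, so a single sample from the preceding layer serves them all.

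The lower bound rests on the following inequality of Bernstein type. A trigonometric polynomial of degree $m$ is a function $\sum_{|k|_\infty\le m}c_ke^{\mathrm i\pi k^\top x}$. Let $\mathcal T_m$ be the set of real ones bounded by 1 on $\mathbb R^d$.

**Proposition 1.** There is a convex symmetric set $\mathcal K\subset\overline{\mathcal F}$ such that, as functions on $\mathcal X$,
$$\mathcal T_m\subset C\,m^{s}(\log m)^C\,\mathcal K\qquad(m\ge2).$$

**Corollary 1.** The following hold for all large $K$.

1. *(Approximation of smooth functions.)* Let $0<\alpha<s$, and let $\mathcal H^\alpha$ be the unit Hölder ball on $\mathcal X$. Then
$$K^{-\frac{\alpha}{s-\alpha}}\log^{-C}K\ \le\ \sup_{f\in\mathcal H^\alpha}\ \inf_{g\in K\mathcal F}\|f-g\|_\infty\ \le\ K^{-\frac{\alpha}{s-\alpha}}\log^{C}K .$$
2. *(Depth hierarchy.)* For every $L\ge2$,
$$\sup_{f\in\mathcal V_{L+1}}\ \inf_{g\in K\mathcal V_L}\|f-g\|_{L_2(\mathcal X)}\ \ge\ K^{-\frac{s_{L+1}}{s_L-s_{L+1}}}\log^{-C}K .$$
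In particular, the Banach spaces spanned by $\overline{\mathcal V_2},\overline{\mathcal V_3},\dots$ are strictly increasing.

Both results are proved in Appendix C. For the path norm and $d\ge4$, the exponent in part 1 tends to $2\alpha/(d-2\alpha)$ as $L\to\infty$. The lower bound of Jiao et al. [2023] therefore has the right limiting exponent.

Part 2 contrasts with exact representation. Every continuous piecewise linear function is a network with $\lceil\log_2(d+1)\rceil$ hidden layers [Arora et al. 2018]. Further layers add no new functions, yet each one saves a polynomial factor in norm for some targets.

## 4 Generalization error analysis

**Excess risk bound: fast learning rate.** For a sufficiently large constant $A=A(d,L,B)$, set
$$\gamma=\frac{2d}{2s+d},\qquad \lambda_n=A(\log n)^A\,n^{-\frac{2s}{2s+d}},\qquad \mathcal J_n(\theta)=\widehat{\mathcal L}(\bar f_\theta)+\lambda_n\kappa(\theta)^\gamma .$$

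**Theorem 2.** With probability at least $1-1/n$, simultaneously for all widths and all parameters $\theta$ of depth $L$,
$$\mathcal E(\bar f_\theta)\le4\big[\mathcal J_n(\theta)-\widehat{\mathcal L}(f^*)\big].$$

Appendix D proves this theorem and the two corollaries below. Since $s>d/2$, the rate $\lambda_n$ is polynomially faster than $n^{-1/2}$.

**(i) Example of fast rate: Student-teacher model.**

**Corollary 2.** Let $f^*=f_{\theta^*}$ with $\kappa(\theta^*)\le K$, and let the student be at least as wide as the teacher. With probability at least $1-1/n$, the following hold.

1. We have $\mathcal E(\bar f_\theta)\le8K^\gamma\lambda_n$ for every minimizer of $\widehat{\mathcal L}(\bar f_\theta)$ over $\{\kappa(\theta)\le K\}$, and for every $\theta$ with $\mathcal J_n(\theta)\le\mathcal J_n(\theta^*)+\lambda_n$.
2. In the weight decay case, let the student have $N$ parameters. Let $\pi_\beta\propto e^{-\beta\mathcal J_n}$ be the Gibbs measure associated with Langevin dynamics on $\mathcal J_n$. If $\beta\ge C_KnN\log(nN)$, the same bound holds with $\pi_\beta$-probability at least $1-1/n$.

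Conversely, if $P_X$ is uniform and $n$ is large, every estimator $\hat f$ satisfies
$$\sup_{f^*\in\mathcal F}\mathrm E\,\mathcal E(\hat f)\ \ge\ c\,n^{-\frac{2s}{2s+d}}\log^{-C}n .$$

For weight decay, the minimax exponent is therefore
$$\frac12+\frac{3}{4d+6}\quad(L=2),\qquad\qquad \frac12+\frac3{d^2+3d+6}\quad(L\ge3).$$

**(ii) Example of fast rate: Hölder regression.** The same objective adapts to unknown smoothness.

**Corollary 3.** Let $f^*\in\mathcal H^\alpha$ with $0<\alpha<s$, and let the network be sufficiently wide. With probability at least $1-2/n$, every $\theta$ with $\mathcal J_n(\theta)\le\inf\mathcal J_n+\lambda_n$ satisfies
$$\mathcal E(\bar f_\theta)\le C\,n^{-\frac{2\alpha}{2\alpha+d}}\log^Cn .$$

**Remark 1.** Weight decay enters as a constraint on $|\theta|$ or through the power $|\theta|^{L\gamma}$. We do not claim the same rate for the penalty $\lambda|\theta|^2$ when $L\ge3$. We also make no claim about the running time of the optimization.

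## 5 Conclusion

We have found the entropy exponents and minimax rates of deep ReLU networks under two standard norm constraints. Every layer raises the exponent under the path norm, while under weight decay it is constant from depth three on.

Our logarithmic factors grow with the depth and are not sharp. The dimension $d=2$ remains open, because the upper bound uses $s_2\le d$. For $d=1$, Lemma 1 places every depth within a constant multiple of the closed two layer class.

## Broader impact

This work is theoretical. It concerns worst-case rates at fixed dimension and depth, and does not imply that layers beyond the third are useless for a particular task.

---

# Appendix

We write $p_l=d/s_l$ for $l\ge2$, and $p_1=0$. Since $d\ge3$, for every $l\ge2$ we have
$$s_l>2,\qquad 1\le p_l<2,\qquad 2s_{l+1}=d+4-2p_l.\tag{3}$$

## A Proof of Lemma 1

**Part 1.** The claims hold for affine functions. If $g=\varphi-\psi$, then $g_+=\max\{\varphi,\psi\}-\psi$. Maxima and convex combinations preserve convexity and the Lipschitz constant, so the claims follow by induction.

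**Part 2.** The first inclusion follows from Cauchy–Schwarz. The next two follow from $g=g_+-(-g)_+$.

Let $|\theta|\le1$. Append a constant unit to the input and to every hidden layer, and absorb the biases into the matrices. Each matrix then has Frobenius norm at most $\sqrt2$. Divide each by $\sqrt2$, which divides the output by $2^{L/2}$, and let $r_{l,j}$ be the norm of row $j$ in layer $l$.

We claim that $z_{l,j}=r_{l,j}g_{l,j}$, where all $g_{l,j}$ lie in one ball of level $l$. This is clear for $l=1$. Given the claim for $l$, let $\mu$ put mass $r_{l,j}^2$ on $g_{l,j}$ and the remaining mass on 0. Then $z_{l+1,i}/r_{l+1,i}$ has the form (1) with
$$a(g_{l,j})=\frac{W_{l+1,ij}}{r_{l,j}\,r_{l+1,i}},\qquad \int a^2\,\mathrm d\mu\le1 .$$
Here zero rows are omitted, and merging equal atoms does not increase $\int a^2\,\mathrm d\mu$. This proves $\mathcal W_L\subset2^{L/2}\mathcal U_L$.

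Conversely, let $f\in\mathcal U_L$ be built from measures $\mu_l$ with atoms $g_{l,j}$, where $\mu_L=\delta_f$ and $g_{l+1,i}=\sum_j\mu_l(j)a_{ij}(g_{l,j})_+$. Let unit $j$ of the first layer compute $\sqrt{\mu_1(j)}\,g_{1,j}$. In the later layers, use no biases and set
$$W_{l+1,ij}=\sqrt{\mu_{l+1}(i)}\,a_{ij}\sqrt{\mu_l(j)} .$$
This network computes $f$, and each layer has norm at most 1. Multiplying every layer by $t^{1/L}$ realizes $tf$ with $|\theta|^2\le Lt^{2/L}$. The choice $t=L^{-L/2}$ gives the remaining inclusion.

**Part 3.** For weight decay, put $t=1/\max\{1,|\theta|\}$ and replace $(W_l,b_l)$ by $(tW_l,t^lb_l)$. This gives $t^Lf_\theta\in\mathcal W_L$. The converse follows from the two constructions in part 2.

For the path norm, induction shows that $z_{l,j}$ lies in $\mathcal V_l$ multiplied by the total weight of the paths ending at that unit. Biases are covered because $1\in\mathcal V_l$. Conversely, the definition of $\mathcal V_L$ gives a tree network of path norm at most $\sqrt{d+1}$. ∎

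## B Proof of the upper bound in Theorem 1

### B.1 Interpolation adapted to a convex function

An *interpolation operator* consists of a finite partition of $\mathcal X$ and, for each cell $Q$, nodes $y_{Q,0},\dots,y_{Q,d}\in\mathcal X$ and weights $\omega_i:Q\to[-1,1]$. It acts by
$$Iu(x)=\sum_{i=0}^d\omega_i(x)\,u(y_{Q,i})\qquad(x\in Q).$$
It is linear, and $\|Iu\|_\infty\le(d+1)\|u\|_\infty$. The partition below comes from the polyhedral approximation of Dudley [1974].

**Lemma 2.** For each $h\in(0,1]$ there is a family $\mathcal I_h$ of interpolation operators, each with at most $Ch^{-d}$ cells, such that $\log|\mathcal I_h|\le Ch^{-d}\log(2/h)$ and the following holds. If finitely many convex functions $\varphi_k:\mathbb R^d\to\mathbb R$ have a 4-Lipschitz sum, then some $I\in\mathcal I_h$ satisfies

- (a) $\sum_k|\varphi_k(x)-I\varphi_k(x)|\le Ch^2$ for all $x\in\mathcal X$;
- (b) $\|u-Iu\|_\infty\le Ch\,\mathrm{Lip}(u)$ for all Lipschitz $u$.

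*Proof.* Let $\Psi(x)=|x|^2+\sum_k(\varphi_k(x)-\varphi_k(0))$, and choose subgradients $v(x)\in\partial\Psi(x)$. They are bounded by $C$ on $\mathcal X$, and strong convexity gives $|v(x)-v(x')|\ge2|x-x'|$.

Choose $x_1,\dots,x_M\in\mathcal X$ so that the $v(x_q)$ form a maximal $h$-separated subset of $v(\mathcal X)$. Then $M\le Ch^{-d}$. Let $T_q(x)=\Psi(x_q)+v(x_q)^\top(x-x_q)$. Every $x\in\mathcal X$ has an index $q$ with $|v(x)-v(x_q)|\le h$, and for this index
$$0\le\Psi(x)-T_q(x)\le(v(x)-v(x_q))^\top(x-x_q)\le h^2 .$$

Round the coefficients of $T_q$ to multiples of $h^2$, obtaining $\tilde T_q$. Let $Q_q$ be the set of $x\in\mathcal X$ at which $q$ is the first maximizer of $\tilde T_q(x)$. The coefficients are bounded, so at most $\exp(Ch^{-d}\log(2/h))$ partitions can arise. Moreover, $\Psi-T_q\le Ch^2$ on $\overline{Q_q}$.

Write $v(x_q)=2x_q+\sum_kv_k$ with $v_k\in\partial\varphi_k(x_q)$, and set
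$$D_k(x)=\varphi_k(x)-\varphi_k(x_q)-v_k^\top(x-x_q)\ge0 .$$
Then
$$|x-x_q|^2+\sum_kD_k(x)=\Psi(x)-T_q(x)\le Ch^2\qquad(x\in\overline{Q_q}).\tag{4}$$

For each nonempty cell $Q$, fix nodes in $\overline Q$ that span a simplex of maximal volume in the affine hull of $Q$. Let $\omega_i$ be the barycentric coordinates, padded with zeros if this hull has dimension less than $d$. Cramer's rule and maximality give $|\omega_i|\le1$ on $Q$. The resulting operator $I$ depends only on the partition, and it reproduces affine functions on each cell. Therefore, on $Q$,
$$|\varphi_k-I\varphi_k|(x)=|D_k-ID_k|(x)\le D_k(x)+\sum_iD_k(y_{Q,i}).$$
Summing over $k$ and using (4) proves (a). By (4), the cells have diameter at most $Ch$, which proves (b). ∎

### B.2 Encoding one layer

Fix $0<\varepsilon\le h^2\le1$ and $0<\zeta\le\varepsilon^2$, and put $\Lambda=\log(4/\zeta)$. We write $a\preceq b$ for $a\le C\Lambda^Cb$. For a large constant $C_0$, define
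$$\delta_j=2^{-j}h,\qquad\tau_j=\min\{\delta_j,h^2\},\qquad K_j=\big\lceil C_0\Lambda\,\delta_j\tau_j/\varepsilon^2\big\rceil\qquad(0\le j\le j_*),$$
where $j_*$ is determined by $\varepsilon/2<\delta_{j_*}\le\varepsilon$. Then
$$j_*+1\le C\Lambda,\qquad K_j\le C\Lambda\,\delta_j\tau_j/\varepsilon^2,\qquad \sum_jK_j\le C\Lambda h^3/\varepsilon^2 .$$
Treating $\delta_j\ge h^2$ and $\delta_j<h^2$ separately, we also get
$$\delta_j^{1-p}\tau_j\le h^{4-2p}\qquad(1\le p\le2).\tag{5}$$

**Lemma 3.** To every list $\mathcal D$ of $2\sum_jK_j$ elements of $\mathcal V_l$ one can assign a set $\mathcal S(\mathcal D)\subset\mathcal V_{l+1}$, with
$$\log|\mathcal S(\mathcal D)|\preceq h^{-d}+h^3\varepsilon^{-2},$$
so that the following holds. Let $\mu$ be a finitely supported probability measure on $\mathcal V_l$. Let $\mathcal C_0,\dots,\mathcal C_{j_*}\subset\mathcal V_l$ be nonempty finite sets with
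$$\mu\{g:\mathrm{dist}(g,\mathcal C_j)>\delta_j\}\le\zeta .$$
Then there is a random list $\mathcal D$, with $2K_j$ entries from each $\mathcal C_j$, such that each $f$ of the form (1) with $\int a^2\,\mathrm d\mu\le1$ satisfies
$$\Pr\big[\mathrm{dist}(f,\mathcal S(\mathcal D))>C_1\Lambda\varepsilon\big]\le\zeta .$$
Here $C_1\ge1$ is a constant, and the law of $\mathcal D$ does not depend on $f$.

*Proof.* **Step 1: Telescoping.** Call $g$ *good* if $\mathrm{dist}(g,\mathcal C_j)\le\delta_j$ for all $j$. For good $g$, let $\Pi_jg$ be a nearest point of $\mathcal C_j$, and put
$$u_{0,g}=(\Pi_0g)_+,\qquad u_{j,g}=(\Pi_jg)_+-(\Pi_{j-1}g)_+\quad(j\ge1).$$
For the other $g$, put $u_{j,g}=0$. These $g$ have mass at most $C\Lambda\varepsilon^2$, so Cauchy–Schwarz gives
$$\Big\|f-\sum_j\int a\,u_{j,g}\,\mathrm d\mu\Big\|_\infty\le C\Lambda\varepsilon.\tag{6}$$

For each $j$, draw $g_{j,1},\dots,g_{j,K_j}$ independently from $\mu$. For every good draw, put $\Pi_jg_{j,k}$ in the list $\mathcal D$, and also $\Pi_{j-1}g_{j,k}$ if $j\ge1$. Since $K_j$ is nonincreasing, this uses at most $2K_j$ entries from $\mathcal C_j$. Pad the list to its full length.

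**Step 2: Variance reduction.** Fix $f$ and $j$. By Lemma 1, $u_{j,g}=\varphi_g-\psi_g$ with both functions convex and 2-Lipschitz. Apply Lemma 2 to the functions $\mu(g)a(g)^2\varphi_g$ and $\mu(g)a(g)^2\psi_g$. This gives an operator $I_j$, which depends on $f$ but not on the draws. The residual $R_g=u_{j,g}-I_ju_{j,g}$ satisfies
$$\|R_g\|_\infty\le C\delta_j,\qquad\int a(g)^2|R_g(x)|\,\mathrm d\mu(g)\le C\tau_j\quad(x\in\mathcal X).\tag{7}$$
The first bound follows from (b) if $j=0$, and from $\|u_{j,g}\|_\infty\le3\delta_j$ if $j\ge1$. The second combines the first with (a).

**Step 3: Sampling.** Let $a_j=a\,\mathbf 1\{|a|\le\tau_j/\varepsilon\}$. By (7), for every $x$,
$$\int|a-a_j|\,|R_g(x)|\,\mathrm d\mu\le C\varepsilon,\qquad|a_jR_g(x)|\le\frac{C\delta_j\tau_j}\varepsilon,\qquad\int a_j^2R_g(x)^2\,\mathrm d\mu\le C\delta_j\tau_j .$$
By Bernstein's inequality, the average of $a_jR_g(x)$ over the $K_j$ draws is within $\varepsilon$ of its mean, except with probability $2e^{-cC_0\Lambda}$.

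On each cell, $a_jR_g(x)$ is a $(C/\varepsilon)$-Lipschitz function of $(x,\omega_0(x),\dots,\omega_d(x))\in[-1,1]^{2d+1}$. Take an $\varepsilon^2$-net of each cell in these coordinates. Together these nets have at most $e^{C\Lambda}$ points. For large $C_0$, a union bound shows that with probability at least $1-\zeta$, for all $j$,
$$\Big\|\int aR_g\,\mathrm d\mu-\frac1{K_j}\sum_ka_j(g_{j,k})R_{g_{j,k}}\Big\|_\infty\le C\varepsilon .$$
The function inside the norm equals $w_j-I_jw_j$, where
$$w_j=\int a\,u_{j,g}\,\mathrm d\mu-\frac1{K_j}\sum_ka_j(g_{j,k})\,u_{j,g_{j,k}},\qquad\|w_j\|_\infty\le C/\varepsilon .$$
With (6), it follows that $f$ is within $C\Lambda\varepsilon$ of a function
$$\sum_{g\in\mathcal D}c_g\,g_++\sum_{j=0}^{j_*}I_jw_j,\qquad|c_g|\le1/\varepsilon.\tag{8}$$

**Step 4: Counting.** Round each $c_g$ to a multiple of $\varepsilon/|\mathcal D|$. Round the values of $w_j$ at the nodes of $I_j$ to multiples of $\varepsilon$. This changes (8) by at most $C\Lambda\varepsilon$.

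For a fixed list $\mathcal D$, let the operators $I_j\in\mathcal I_h$ and the rounded numbers range over all possibilities. The logarithm of the number of resulting functions is at most $C\Lambda|\mathcal D|+C\Lambda^2h^{-d}$. Replace each of them that lies within $C\Lambda\varepsilon$ of an element of $\mathcal V_{l+1}$ by such an element, and discard the rest. The result is $\mathcal S(\mathcal D)$. ∎

### B.3 Bounded path norm

We show by induction that
$$H(\mathcal V_l,\delta)\le C\delta^{-p_l}\log^C(2/\delta)\qquad(0<\delta\le1).\tag{9}$$
This holds for the finite dimensional class $\mathcal V_1$. Assume it for $l$. Given $\delta$, set
$$\zeta=c\delta^4,\qquad\varepsilon=\delta/(C_1\Lambda),\qquad h=\varepsilon^{1/s_{l+1}} .$$
For small $c$ we have $\zeta\le\varepsilon^2$ and $\zeta<1$. Also $\varepsilon\le h^2$ by (3).

Let $\mathcal C_j\subset\mathcal V_l$ be a $\delta_j$-net with $\log|\mathcal C_j|\preceq\delta_j^{-p_l}$. Every $f\in\mathcal V_{l+1}$ has the form (1) with $|a|\le1$. By Lemma 3, the union of the sets $\mathcal S(\mathcal D)$, over all lists with $2K_j$ entries from each $\mathcal C_j$, is a $\delta$-net of $\mathcal V_{l+1}$. Hence
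$$H(\mathcal V_{l+1},\delta)\preceq h^{-d}+h^3\varepsilon^{-2}+\varepsilon^{-2}\max_j\delta_j^{1-p_l}\tau_j .$$
If $l=1$, the last two terms equal $h^{3-2s_2}=h^{-d}$. If $l\ge2$, then by (3) and (5) they are at most $h^{4-2p_l-2s_{l+1}}=h^{-d}$. Since $h^{-d}=\varepsilon^{-p_{l+1}}\preceq\delta^{-p_{l+1}}$, the induction is complete. ∎

### B.4 Weight decay

Here we count the cost of describing many neurons of the same layer at once.

A finite family $\mathfrak F$ of finite subsets of $\mathcal V_l$ is a *$(\delta,\zeta)$-code of level $l$* if it has the following property. For every ball of level $l$ and every finitely supported probability measure $\nu$ on that ball, some $\mathcal C\in\mathfrak F$ satisfies
$$\nu\{g:\mathrm{dist}(g,\mathcal C)>\delta\}\le\zeta .$$
For $J\ge1$, define
$$E_l(J,\delta,\zeta)=\min_{\mathfrak F}\Big(\log|\mathfrak F|+J\max_{\mathcal C\in\mathfrak F}\log|\mathcal C|\Big),$$
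where the minimum is over these codes. The first term is paid once, and the second is paid for each of the $J$ neurons.

**Lemma 4.** For $2\le l\le L$, $J\ge1$, $0<\delta\le1$ and $0<\zeta_0\le1/2$,
$$E_l(J,\delta,\zeta_0)\le C\log^C\!\Big(\frac1{\delta\zeta_0}\Big)\Big(J\delta^{-p_2}+J^{1-p_3/2}\delta^{-p_3}\Big).$$

*Proof.* For $l=2$, take a single net of $\mathcal V_2$ and use (9). Assume the claim for $l$, and set
$$\zeta=c(\delta\zeta_0)^4,\qquad\varepsilon=\frac\delta{C_1\Lambda},\qquad h=\min\big\{\varepsilon^{1/s_2},\ (\varepsilon\sqrt J)^{1/s_3}\big\}.$$
For small $c$ we have $\zeta\le\min\{\varepsilon^2,\zeta_0\}$. Also $\varepsilon\le h^2\le1$ by (3).

Let $\mathfrak F_j$ attain $E_l(2K_j,\delta_j,\zeta)$. Consider all lists $\mathcal D$ obtained by choosing, for each $j$, a set $\mathcal C_j\in\mathfrak F_j$ and then $2K_j$ entries from it. Let $\mathfrak F$ be the family of the corresponding sets $\mathcal S(\mathcal D)$.

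We check that $\mathfrak F$ is a $(\delta,\zeta_0)$-code of level $l+1$. A ball of level $l+1$ is defined by one measure $\mu$ on a ball of level $l$. Choose $\mathcal C_j\in\mathfrak F_j$ suited to $\mu$, and apply Lemma 3. The law of $\mathcal D$ does not depend on $f$, so we may average the conclusion over $f\sim\nu$. Some realization of $\mathcal D$ then satisfies $\nu\{f:\mathrm{dist}(f,\mathcal S(\mathcal D))>\delta\}\le\zeta$, as required.

Counting the lists gives
$$E_{l+1}(J,\delta,\zeta_0)\preceq J\big(h^{-d}+h^3\varepsilon^{-2}\big)+\sum_jE_l(2K_j,\delta_j,\zeta).$$
By the choice of $h$,
$$Jh^{-d}\le J\varepsilon^{-p_2}+J^{1-p_3/2}\varepsilon^{-p_3},\qquad Jh^3\varepsilon^{-2}\le J\varepsilon^{-p_2}.$$
By the induction hypothesis,
$$E_l(2K_j,\delta_j,\zeta)\preceq K_j\delta_j^{-p_2}+K_j^{1-p_3/2}\delta_j^{-p_3}.$$
For the first term, (5) and (3) give
$$K_j\delta_j^{-p_2}\preceq\varepsilon^{-2}h^{4-2p_2}=\varepsilon^{-2}h^{2s_3-d}\le\varepsilon^{-2}(\varepsilon\sqrt J)^{2-p_3}=J^{1-p_3/2}\varepsilon^{-p_3}.$$
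For the second term, we use $K_j\preceq(\delta_j/\varepsilon)^2$, $p_3\ge1$ and $\delta_j>\varepsilon/2$:
$$K_j^{1-p_3/2}\delta_j^{-p_3}\preceq\varepsilon^{-p_3}(\delta_j/\varepsilon)^{2-2p_3}\le4\varepsilon^{-p_3}.$$
Summing over the at most $C\Lambda$ values of $j$ proves the claim for $l+1$. ∎

Now take $l=L$, $J=1$ and $\zeta_0=1/2$. Testing an optimal code on point masses shows that the union of its members is a $\delta$-net of $\mathcal U_L$. Therefore
$$H(\mathcal U_L,\delta)\le C\delta^{-p_3}\log^C(2/\delta).$$
By Lemma 1, the same bound holds for $\mathcal W_L$. For $L=2$, use $\mathcal W_2\subset2\mathcal V_2$ and (9) instead. ∎

## C Proof of the lower bounds and approximation results

### C.1 The first hidden layer

Let $\rho\ge1$, and let $\varphi$ belong to the Sobolev space $H^2(-\rho,\rho)$. Then
$$\varphi(t)=\int_{-\rho-1}^{\rho}a(b)(t-b)_+\,\mathrm db\quad(|t|\le\rho),\qquad\|a\|_{L_2}\le C_\rho\|\varphi\|_{H^2}.\tag{10}$$
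Indeed, take $a=\varphi''$ on $(-\rho,\rho)$. On $(-\rho-1,-\rho)$, take the affine function $a$ that produces the values $\varphi(-\rho)$ and $\varphi'(-\rho)$.

Let $\mu_*$ be the law of the function $x\mapsto(v^\top x-b)/(\sqrt d+2)$, which lies in $\mathcal V_1$. Here $b$ is uniform on $[-\sqrt d-1,\sqrt d]$. Independently, $v$ is uniform on the unit sphere with probability $1/2$, and is a uniformly chosen coordinate vector otherwise. Put
$$\mathcal B_*=\Big\{\int a\,g_+\,\mathrm d\mu_*:\ \int a^2\,\mathrm d\mu_*\le1\Big\}.$$
Partition the support of $\mu_*$ into small sets and average $a$ over each set. This shows that, for every $\eta>0$, all of $\mathcal B_*$ lies within $\eta$ of a single ball of level 2.

**Lemma 5.** We have $\mathcal T_m\subset Cm^{s_2}\mathcal B_*$. Elements of $\mathcal T_m$ that depend on one coordinate lie in $Cm^2\mathcal B_*$. In particular, $1\in C\mathcal B_*$.

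The first assertion is a known consequence of Radon inversion [Petrushev 1998; Mao et al. 2024]. We include the argument because we need one measure that works for all functions.

*Proof.* The second assertion follows from (10) and Bernstein's inequality for derivatives.

For the first, multiply $f\in\mathcal T_m$ by a fixed smooth cutoff that equals 1 on $\mathcal X$, and call the product $F$. Then $\|F\|_{H^r(\mathbb R^d)}\le C_rm^r$ for integers $r$, and by interpolation also for $r=s_2$. Fourier inversion in polar coordinates gives
$$F(x)=\int_{S^{d-1}}\varphi_v(v^\top x)\,\mathrm dv,\qquad\varphi_v(t)=c\int_{\mathbb R}\hat F(rv)\,|r|^{d-1}e^{\mathrm irt}\,\mathrm dr .$$
The functions $\varphi_v$ are real. By Plancherel's identity,
$$\int_{S^{d-1}}\|\varphi_v\|_{H^2(\mathbb R)}^2\,\mathrm dv\le C\int_{\mathbb R^d}|\hat F(w)|^2\,|w|^{d-1}(1+|w|^2)^2\,\mathrm dw\le Cm^{d+3}.$$
Now apply (10) to each $\varphi_v$ with $\rho=\sqrt d$. ∎

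### C.2 Lowering the degree by random modulation

**Lemma 6.** Let $2\le m'\le m$. Every $f\in\mathcal T_m$ is a finite sum
$$f(x)=\sum_\nu c_\nu\,\varphi_{\nu,1}(x_1)\cdots\varphi_{\nu,d}(x_d)\,G_\nu(x),\qquad\sum_\nu|c_\nu|\le C\Big(\frac m{m'}\Big)^{d/2}(\log m)^C,$$
where $\varphi_{\nu,i}\in\mathcal T_{2m}$ and $G_\nu\in\mathcal T_{m'}$.

*Proof.* Integrals in this proof are over $[-1,1]^d$ with normalized measure, and sup-norms are over $\mathbb R^d$.

We first record a bound of Salem–Zygmund type. Let $G$ be a random trigonometric polynomial of degree at most $2m$, whose coefficients are polynomials of degree at most $d$ in independent random signs. If $\mathrm E|G(x)|^2\le\sigma^2$ for all $x$, then
$$\mathrm E\|G\|_\infty^2\le C\sigma^2(\log m)^d.\tag{11}$$
To see this, take $q=2+\log m$. Nikolskii's inequality gives $\|G\|_\infty\le Cm^{d/q}\|G\|_{L_q}\le C\|G\|_{L_q}$. Bonami's inequality gives $(\mathrm E|G(x)|^q)^{1/q}\le Cq^{d/2}\sigma$. Together they imply (11).

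With independent random signs $\epsilon_{i,k}$, define
$$u_i(t)=m^{-1/2}\sum_{k=0}^{m-1}\epsilon_{i,k}e^{\mathrm i\pi kt},\qquad u(x)=\prod_{i=1}^du_i(x_i).$$
The $m^d$ Fourier coefficients of $u$ are orthogonal random variables with second moment $m^{-d}$. Hence $\mathrm E|u(x)|^2=1$, and Bessel's inequality gives
$$\mathrm E\Big|\int u\psi\Big|^2\le m^{-d}\|\psi\|_{L_2}^2\quad\text{for every fixed }\psi.\tag{12}$$

The frequencies of $fu$ lie in $[-m,2m)^d$. Cover them by at most $(4m/m')^d$ disjoint cubes $k+\{0,\dots,m'-1\}^d$ with corners $k\in[-m,2m)^d$. This gives
$$f(x)u(x)=\sum_ke^{\mathrm i\pi k^\top x}G_k(x),\qquad\deg G_k\le m'.$$
Up to a factor of modulus one, $G_k(x)$ equals $\int u(y)f(y)D(x-y)\,\mathrm dy$, where $D$ is the Dirichlet kernel of the cube. Since $\|D\|_{L_2}^2=m'^d$ and $|f|\le1$, inequality (12) gives $\mathrm E|G_k(x)|^2\le(m'/m)^d$.

Now write
$$f=\mathrm E\big[\,\overline u\cdot fu\,\big]=\sum_k\mathrm E\Big[G_k(x)\prod_{i=1}^d\overline{u_i(x_i)}\,e^{\mathrm i\pi k_ix_i}\Big],$$
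where the overline is complex conjugation and the expectation is a finite average. Each univariate factor has degree at most $2m$. By Cauchy–Schwarz, the independence of the $u_i$, and (11),
$$\sum_k\mathrm E\Big[\|G_k\|_\infty\prod_i\|u_i\|_\infty\Big]\le C\Big(\frac m{m'}\Big)^{d}\Big(\frac{m'}m\Big)^{d/2}(\log m)^C .$$
Finally, normalize each factor by its sup-norm, split it into real and imaginary parts, and keep the real part of the sum. ∎

### C.3 Proof of Proposition 1

For a set $\mathcal B$, let $\mathcal B^+$ be the closed convex hull of $\{\pm g_+:g\in\mathcal B\}$. Suppose that $\mathcal B$ is convex and symmetric, and that $1\in C\mathcal B$. We claim that, for $M\ge1$,
$$v_0,\dots,v_d\in M\mathcal B,\quad\|v_i\|_\infty\le1\qquad\Longrightarrow\qquad v_0\cdots v_d\in CM\,\mathcal B^+.\tag{13}$$
By polarization, the product is a fixed linear combination of the powers $(\sum_i\pm v_i)^{d+1}$. By (10) with $\rho=d+1$, each power is an integral of $(\sum_i\pm v_i-b)_+$ over $|b|\le d+2$, with total weight at most $C$. Since $\sum_i\pm v_i-b\in CM\mathcal B$, this proves (13).

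Suppose now that $\mathcal B$ is convex and symmetric, contains $c\mathcal B_*$, and satisfies $\mathcal T_m\subset Cm^{s_l}(\log m)^C\mathcal B$ for all $m\ge2$. Apply Lemma 6 with $m'=\lceil m^{2/s_l}\rceil$. By Lemma 5 and the hypothesis, every factor $\varphi_{\nu,i}$ and $G_\nu$ lies in $Cm^2(\log m)^C\mathcal B$. Since $(m/m')^{d/2}m^2\le m^{s_{l+1}}$, implication (13) gives
$$\mathcal T_m\subset Cm^{s_{l+1}}(\log m)^C\,\mathcal B^+.\tag{14}$$

*Path norm.* Start from $\mathcal B_*\subset\overline{\mathcal V_2}$ and Lemma 5. Apply (14) repeatedly with $\mathcal B=\overline{\mathcal V_l}$, for which $\mathcal B^+=\overline{\mathcal V_{l+1}}$. The inclusion $c\mathcal B_*\subset\overline{\mathcal V_l}$ follows from Lemma 1. Take $\mathcal K=\overline{\mathcal V_L}$.

*Weight decay.* For $L=2$, take $\mathcal K=c\mathcal B_*$. For $L\ge3$, apply (14) once with $\mathcal B=\mathcal B_*$, and take $\mathcal K=c\mathcal B_*^+$. All of $\mathcal B_*$ is approximated by a single ball of level 2, so $\mathcal B_*^+\subset\overline{\mathcal U_3}$. Lemma 1 then gives $\mathcal K\subset\overline{\mathcal W_L}$ for small $c$. ∎

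### C.4 The lower bound in Theorem 1

For sign vectors $\epsilon\in\{\pm1\}^{\{1,\dots,m\}^d}$, put
$$f_\epsilon(x)=m^{-d/2}\sum_k\epsilon_k\cos(2\pi k^\top x).$$
By (11), at least half of the sign vectors satisfy $\|f_\epsilon\|_\infty\le C(\log m)^{d/2}$. By Hoeffding's inequality, a Hamming ball of radius $m^d/4$ contains at most a fraction $e^{-m^d/8}$ of all sign vectors. We can therefore select at least $\frac12e^{m^d/8}$ vectors from this half, at mutual Hamming distance at least $m^d/4$.

By Proposition 1, the corresponding functions $\rho_mf_\epsilon$ lie in $\overline{\mathcal F}$, where $\rho_m=c\,m^{-s}(\log m)^{-C}$. By orthogonality, any two of them satisfy
$$\tfrac12\rho_m^2\le\|\rho_mf_\epsilon-\rho_mf_{\epsilon'}\|^2_{L_2(\mathcal X)}\le2\rho_m^2.\tag{15}$$
Taking the largest $m$ with $\rho_m\ge4\varepsilon$ proves the lower bound. ∎

### C.5 Proof of Corollary 1

**Upper bound.** Extend $f\in\mathcal H^\alpha$ to a 2-periodic function with Hölder norm at most $C$. By Jackson's theorem, there are trigonometric polynomials $f_j$ of degree $2^j$ within $C2^{-j\alpha}$ of this extension. Apply Proposition 1 to $f_1$ and to the differences $f_{i+1}-f_i$. The convexity of $\mathcal K$ gives $f_j\in C2^{j(s-\alpha)}j^C\mathcal K$. Now take the largest $j$ for which this factor is at most $K$.

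**Lower bounds.** Let $\alpha<s$, and let a class $\mathcal G$ satisfy $H_2(\mathcal G,\varepsilon)\ge c\,\varepsilon^{-d/\alpha}\log^{-C}(1/\varepsilon)$ for small $\varepsilon$. Suppose that all of $\mathcal G$ lies within $\varepsilon$ of $K\mathcal F$ in $L_2$. Then $H_2(\mathcal G,5\varepsilon)\le H(\mathcal F,\varepsilon/K)$, so Theorem 1 gives
$$\varepsilon^{-(s-\alpha)/\alpha}\le CK\log^C(K/\varepsilon).$$
This fails at $\varepsilon=K^{-\alpha/(s-\alpha)}\log^{-C'}K$ when $C'$ and $K$ are large.

For part 1, take $\mathcal G=\mathcal H^\alpha$, whose $L_2$ entropy is classically of order $\varepsilon^{-d/\alpha}$. For part 2, take $\mathcal F=\mathcal V_L$, $\mathcal G=\mathcal V_{L+1}$ and $\alpha=s_{L+1}$. If two consecutive Banach spaces coincided, the open mapping theorem would give $\overline{\mathcal V_{L+1}}\subset K\overline{\mathcal V_L}$ for some $K$, contradicting part 2. ∎

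## D Proof of the excess risk bounds

### D.1 Proof of Theorem 2

The proof is a standard chaining argument. Write $p=d/s$, so that $p<2$ and $\gamma=2p/(2+p)$. For $|f|\le B$, put $\Delta=f-f^*$ and
$$Z_f=(y-f(x))^2-(y-f^*(x))^2=\Delta(x)^2-2\xi\Delta(x).$$
Let $P_n$ and $P$ denote empirical and population means, so that $PZ_f=\mathcal E(f)$. For $|t|\le c$,
$$\mathrm Ee^{tZ_f}=\mathrm Ee^{(t+2t^2)\Delta^2}\le\exp\big((t+Ct^2)\mathcal E(f)\big).$$
By Chernoff's bound, for each fixed $f$ and $u>0$, with probability at least $1-2e^{-u}$,
$$|P_nZ_f-\mathcal E(f)|\le\tfrac12\mathcal E(f)+Cu/n.\tag{16}$$

Fix $K\in\{1,2,4,\dots\}$ with $K^p\le n$. Let $r=(K^p/n)^{1/(2+p)}$, so that $(K/r)^p=nr^2\ge1$. By Theorem 1, the clipped class $\{\bar f:f\in K\mathcal F\}$ has $2^{-j}r$-nets, consisting of functions bounded by $B$, with log-cardinality at most
$$u_j=C\,nr^2\,2^{jp}(j+\log n)^C .$$
For $f$ in the clipped class, let $f_j$ be its nearest point in the $j$-th net. The increment
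$$Z_{f_j}-Z_{f_{j-1}}=(f_j-f_{j-1})(f_j+f_{j-1}-2y)$$
has sub-Gaussian norm at most $C2^{-j}r$. Take a union bound over all levels and all pairs of net points that occur. With probability at least $1-n^{-5}$, for all such $f$,
$$|(P_n-P)(Z_f-Z_{f_0})|\le C\sum_{j\ge1}2^{-j}r\sqrt{u_j/n}\le Cr^2\log^Cn .$$
The series converges because $p<2$.

Apply (16) to the points of the coarsest net, and use $\mathcal E(f_0)\le\frac32\mathcal E(f)+3r^2$. With probability at least $1-2n^{-5}$, for all $f$ in the clipped class,
$$P_nZ_f\ge\mathcal E(f)-\tfrac12\mathcal E(f_0)-Cr^2\log^Cn\ge\tfrac14\mathcal E(f)-Cr^2\log^Cn.\tag{17}$$

Take a union bound over the at most $1+\log_2n$ values of $K$, and intersect with the event $\max_i|\xi_i|\le C\sqrt{\log n}$. The resulting event has probability at least $1-1/n$. On it, the last bound in (17) also holds when $K^p>n$, because then $r>1$, $\mathcal E(f)\le4B^2$ and $P_nZ_f\ge-\max_i\xi_i^2$.

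Given $\theta$, choose $K$ with $\kappa(\theta)\le K<2\kappa(\theta)$. Lemma 1 gives $f_\theta\in K\mathcal F$, and $r^2\le2\kappa(\theta)^\gamma n^{-2s/(2s+d)}$. For large $A$, inequality (17) proves the theorem. ∎

### D.2 Proof of Corollary 2

Part 1 follows from Theorem 2, because $\bar f_{\theta^*}=f^*$ and $K\ge1$.

For part 2, work on the event constructed in D.1, and put $\mathcal J^*=\mathcal J_n(\theta^*)\le C_K\log n$. On the unit ball around $\theta^*$, the function $\mathcal J_n$ is $(C_K\log n)$-Lipschitz. This constant does not depend on the width, since every layer has operator norm at most $|\theta|$. As $\lambda_n\ge1/n$, we have $\mathcal J_n\le\mathcal J^*+\lambda_n/2$ on a ball of radius $r=c_Kn^{-2}$. This ball has volume at least $(2r/\sqrt N)^N$.

By (3), $\gamma\ge2/3$, so $L\gamma\ge1$ and $\mathcal J_n(\theta)\ge\lambda_n|\theta|$. Hence $\int e^{-\mathcal J_n}\le(2\sqrt N/\lambda_n)^N$. It follows that
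$$\pi_\beta(\mathcal J_n>\mathcal J^*+\lambda_n)\le\frac{e^{-(\beta-1)(\mathcal J^*+\lambda_n)}\,(2\sqrt N/\lambda_n)^N}{e^{-\beta(\mathcal J^*+\lambda_n/2)}\,(2r/\sqrt N)^N}=e^{\mathcal J^*+\lambda_n-\beta\lambda_n/2}\Big(\frac N{\lambda_nr}\Big)^N .$$
This is at most $1/n$ for the stated $\beta$, and part 1 applies to the remaining $\theta$.

For the minimax bound, use the functions in (15) with $m=\lceil n^{1/(2s+d)}\rceil$. After arbitrarily small perturbations, they lie in $\mathcal F$. The Kullback–Leibler divergence between any two of the sample distributions is at most $2n\rho_m^2$. This is at most $m^d/32$ if the constant in $\rho_m$ is small. There are at least $\frac12e^{m^d/8}$ hypotheses, so Fano's inequality gives a risk of at least $c\rho_m^2$. ∎

### D.3 Proof of Corollary 3

Let $K=n^{(s-\alpha)/(2\alpha+d)}$. By Corollary 1 and Lemma 1, a sufficiently wide network has a parameter $\theta^\circ$ with
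$$\kappa(\theta^\circ)\le CK,\qquad\mathcal E(\bar f_{\theta^\circ})\le Cn^{-2\alpha/(2\alpha+d)}\log^Cn .$$
By (16), with probability at least $1-1/n$,
$$\mathcal J_n(\theta^\circ)-\widehat{\mathcal L}(f^*)\le\tfrac32\mathcal E(\bar f_{\theta^\circ})+\frac{C\log n}n+C\lambda_nK^\gamma .$$
Since $K^\gamma n^{-2s/(2s+d)}=n^{-2\alpha/(2\alpha+d)}$, Theorem 2 completes the proof. ∎
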